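# Beyond Stationary Points: Virtual Nesting Controls That No Ascending Path Can Improve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic gradient method of van Ryzin and Vulcano (2008) sets virtual nesting protection levels under customer choice. It converges in probability to the set of Kuhn-Tucker points when that set is connected and expected revenue is continuously differentiable. A Kuhn-Tucker point, however, can be the worst feasible policy. We keep the method's step sizes and projection and add two vanishing random perturbations, governed by a randomized cooling schedule. For every network and every demand law with finitely many customers per sample path, we prove that the iterates converge almost surely to a *summit* of the expected revenue. This is a set of equally good policies from which no higher revenue can be reached by a continuous change without first losing revenue. No smoothness, connectedness, genericity, or Sard condition is assumed.

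With suitable parameters and high probability, expected revenue also never falls more than a prescribed amount below its best earlier value. No method with small steps and this property can exclude a neighborhood of any summit. For changes involving at most $s$ protection levels, an approximate guarantee at accuracy $\tilde O(\tau)$ holds with probability $1-O(\tau)$ after $\tau^{-(6s+10)}$ sample paths on average, with constants that depend on the network. An exponent linear in $s$ is necessary for methods that see only revenues and gradients. A variant that observes only realized revenue has the same guarantees and also covers all-or-nothing purchases.

*Key words:* network revenue management; customer choice; virtual nesting; stochastic approximation; Langevin dynamics

## 1. Introduction

Under virtual nesting, an airline groups its products into a few classes on each leg and reserves seats for the higher classes. When customers substitute among products, the revenue from a given set of protection levels is usually evaluated by simulation. Bertsimas and de Boer (2005) proposed optimizing the levels through such simulations. Van Ryzin and Vulcano (2008) developed a sample path gradient method that accepts arbitrary preference lists and arbitrary dependence among customers. Topaloglu (2008) and Chaneton and Vulcano (2011) gave related methods for bid prices.

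The guarantee for this approach is stationarity. Theorem 1 of van Ryzin and Vulcano (2008), which rests on Kushner and Clark (1978), gives convergence in probability to the Kuhn-Tucker set if that set is connected. Stationarity says little here. A protection level that never binds has zero derivative, even when raising it far enough would force profitable buy-up. Moreover, expected revenue can have kinks even after capacities are randomly perturbed. Section 4 illustrates both points.

Later theory handles kinks. Davis et al. (2020) and Bolte et al. (2023) prove almost sure convergence to generalized stationary points, under a Sard condition or under structural assumptions that imply one. Stronger conclusions have needed more structure. Pemantle (1990) excludes linearly unstable points of smooth problems. Bianchi et al. (2024) and Davis et al. (2026) obtain local optimality for generic tilts of definable functions that are weakly convex or subdifferentially regular. Li (2026) and Li and Hu (2026) show that, under bounded noise, this conclusion fails without regularity. The latter also prove that Gaussian noise avoids sharply repulsive points. Greenstein and Hallak (2026) obtain directional stationarity by adding a random direction step. An arbitrary demand law need not produce a generic or definable objective. Even local optimality would leave open the possibility of stopping on a low plateau.

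A second line of work injects Langevin noise. Logarithmic cooling gives convergence in probability to global optima of finite or smooth problems (Hajek 1988, Holley et al. 1989, Gelfand and Mitter 1991). It requires time exponential in the inverse temperature, as well as excursions through poor solutions. Lamperski (2021) analyzes the projected iteration. Under fast cooling, Dereich and Kassing (2021) prove almost sure convergence to critical points. The work closest to ours is that of Zhang et al. (2017), who combine Langevin noise with randomized smoothing. They bound the time to hit a target set by a restricted Cheeger constant, which they estimate for convex functions and for approximate first- and second-order stationary points of smooth ones. Their guarantee concerns the best iterate.

We prove a statement about the whole sequence that holds for every demand law. Call a connected component of a superlevel set a *summit* if expected revenue is constant on it. (The same object is called a regional maximum in image analysis; see Vincent 1993.) With cooling stages whose duration is polynomial in the inverse temperature, the iterates converge almost surely to one summit. This rules out saddles of every order, kinks with an ascent direction, and plateaus with an uphill exit, however distant the exit. To our knowledge, no earlier stochastic gradient theorem gives this conclusion for all Lipschitz objectives.

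The proof draws on known tools. We use random stopping (Ghadimi and Lan 2013), an entropy bound on Fisher information (Balasubramanian et al. 2022), and path estimates for reversible dynamics (Holley et al. 1989, Diaconis and Stroock 1991). Discretization error is controlled through elliptic equations, as in Mattingly et al. (2010). The new step is to play two estimates against each other at successive temperatures. A stage is unlikely to end behind a shallow barrier, and the later, much colder stages can cross only shallow barriers. The limit therefore cannot be connected to anything higher.

The result has limits. It concerns a modified algorithm, and Example 1 shows that some modification is necessary. A summit need not be a global maximum. Our constants may be exponential in the network size, and we report no numerical tests. A grid search finds a near-global optimum at a cost exponential in the number of levels, but it must evaluate poor policies. Our method need not, a requirement in the spirit of safe exploration (Sui et al. 2015).

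Section 2 gives the model, §3 the algorithm and theorems, §4 examples and converse results, and §5 conclusions. The supporting lemmas are proved in the appendices.

### 1.1. Notation

We write $|\cdot|$ for the Euclidean norm and $a^+=\max\{a,0\}$. The vector $\mathbf 1$ has all entries equal to one, and $\mathbf 1_I$ is the indicator vector of a set $I$. The letter $C$ denotes constants that may change from line to line. They depend only on the network (its structure, capacities, fares, and number of classes) and on one fixed smoothing kernel. They never depend on the demand law.

## 2. Model Formulation

We use the model of van Ryzin and Vulcano (2008). There are $m$ legs with capacities $x_i>0$, and $n$ products. Product $j$ uses a nonempty set $A_j$ of legs and has fare $r_j\in[0,r_{\max}]$.

### 2.1. Virtual Nesting Policy

On each leg $i\in A_j$, product $j$ belongs to a given class $c_i(j)\in\{1,\dots,\bar c+1\}$. Class $c+1$ may use only the capacity above the protection level $y_{ic}$, with $y_{i0}=0$. There are $d=m\bar c\ge1$ levels, and the feasible set is
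$$\Theta=\{y:\ 0\le y_{i1}\le\dots\le y_{i\bar c}\le x_i\ \text{ for all } i\}.$$

### 2.2. Demand Model

A sample path $\omega$ is a finite sequence of customers. Customer $t$ has an ordered list of acceptable products and wants a quantity $q_t>0$. The law of $\omega$ is arbitrary. The path may also specify amounts $\zeta_{t,i}\ge0$ removed from leg $i$ just before customer $t$ arrives. Taking these small and uniform gives the perturbed problem of the earlier theorem, and taking them zero gives the unperturbed problem.

### 2.3. Sample Path Revenues

In the *fluid model*, each customer goes down her list. When she reaches product $j$ with unmet demand $q$, and the remaining capacities are $X_i$, she buys
$$u=\min\Big\{q,\ \min_{i\in A_j}\big(X_i-y_{i,c_i(j)-1}\big)^+\Big\}.\tag{1}$$
Then $u$ is subtracted from $q$ and from each $X_i$ with $i\in A_j$. Let $R(y,\omega)$ be the total revenue.

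In the *discrete model*, capacities and quantities are integers and $\zeta=0$. A customer buys her whole quantity from the first listed product that can supply it, or leaves. A vector $y\in\Theta$ is implemented as $\lfloor y+\eta\mathbf 1\rfloor\in\Theta$, where $\eta$ is uniform on $[0,1)$, independent of demand, and included in $\omega$. This is the interpolation of Lovász (1983), and it leaves integer vectors unchanged.

In both models the objective is $g(y)=\mathrm E[R(y,\omega)]$, and $0\le R\le r_{\max}\sum_i x_i$.

**Lemma 1.** *There is a constant $L\ge1$, depending only on the network, such that $g$ is $L$-Lipschitz on $\Theta$. In the fluid model, every $R(\cdot,\omega)$ is $L$-Lipschitz. The function $g$ is piecewise affine, with finitely many pieces, in the discrete model. The same holds in the fluid model if capacities and quantities are integers and $\zeta=0$.*

**Definition 1.** A *summit* is a connected component of a set $\{y\in\Theta:g(y)\ge v\}$ on which $g\equiv v$.

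**Definition 2.** A point $y\in\Theta$ is *$(s,b,\Delta)$-improvable* if some continuous path in $\Theta$ starts at $y$, changes at most $s$ coordinates, satisfies $g\ge g(y)-b$ throughout, and ends at a point where $g\ge g(y)+\Delta$.

## 3. Stochastic Approximation Algorithm

### 3.1. Algorithm Overview

The first perturbation moves the protection levels slightly before each simulation. To restore feasibility we use a map $F:\mathbb R^d\to\Theta$. It replaces each coordinate of leg $i$ by its distance to $2x_i\mathbb Z$ and then sorts the coordinates within each leg. This map is 1-Lipschitz and fixes $\Theta$. Extend $g$ to $\mathbb R^d$ as $g\circ F$.

Fix a smooth radial probability density $\kappa$ supported in the unit ball $B$, and put
$$g_\tau(y)=\int g(y+\tau v)\,\kappa(v)\,dv.$$
Then $|g_\tau-g|\le L\tau$. Either of the following estimators may be used at a point $y$, with $\omega$ and $V$ drawn independently.

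* **Gradient estimator** (fluid model). Draw $V$ from $\kappa$. Let $G$ be the gradient of $w\mapsto R(F(w),\omega)$ at $w=y+\tau V$. It exists almost surely by Lemma 1. It is the usual sample path gradient at $F(w)$, with its entries permuted and some signs changed.
* **Revenue estimator** (either model). Draw $V$ uniformly from $B$, and let $G=-\tau^{-1}\operatorname{vol}(B)\,R(F(y+\tau V),\omega)\,\nabla\kappa(V)$. This one-point estimator, of the type used by Flaxman et al. (2005), needs no preference lists.

Differentiating the convolution shows that both satisfy, for $\tau\le1$,
$$\mathrm E[G]=\nabla g_\tau(y),\qquad |G|\le C/\tau.\tag{2}$$

The second perturbation adds random signs to the update. Both perturbations are governed by a temperature, which is lowered at random times. Set
$$p=2d+2,\qquad \tau_\ell=2^{-\ell^2},\qquad \rho_k=ak^{-\alpha},\qquad a>0,\qquad \frac{4d+9}{6d+9}<\alpha\le1.$$
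The original steps $a/k$ are included.

**Perturbed Stochastic Gradient Algorithm.**

*Step 1.* Choose $y^{(0)}\in\Theta$ and an initial stage $\ell=\ell_0\ge1$.

*Step 2.* For $k=1,2,\dots$, using fresh independent randomness:

(a) With probability $\rho_k/(\rho_k+\tau_\ell^{1-p})$, close stage $\ell$: set $Y_\ell=y^{(k-1)}$, increase $\ell$ by one, and repeat (a).

(b) Draw $G$ at $y^{(k-1)}$ with $\tau=\tau_\ell$, and draw $\xi$ uniformly from $\{-1,1\}^d$.

(c) With $\Pi_\Theta$ the Euclidean projection, set
$$y^{(k)}=\Pi_\Theta\big(y^{(k-1)}+\rho_kG+\sqrt{2\rho_k\tau_\ell}\;\xi\big).$$

Each iteration uses one sample path and one projection, as in the original method. Every stage ends almost surely because $\sum_k\rho_k=\infty$.

### 3.2. Convergence

Consider one stage at a temperature $\tau\le1/2$, with an integer exponent $4\le p\le 2d+2$ and deterministic steps that have an infinite sum. Call the stage *admissible* if all its steps are at most $\tau^{2p+5}$. Appendices B–D prove the following two estimates for any starting point and any estimator satisfying (2).

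**Lemma 2.** *In an admissible stage, each move has length at most $C\tau^2$. With probability at least $1-C\tau$, every pair of iterates $y,y'$ of the stage, with $y'$ the later one, satisfies*
$$g(y')\ge g(y)-C\tau\log(1/\tau).$$

**Lemma 3.** *Let $Y$ be the last point of an admissible stage. For $1\le s\le d$ and $b,\Delta\ge0$,*
$$\mathrm P\big(Y\text{ is }(s,b,\Delta)\text{-improvable}\big)\le C\big(\tau^{-s}e^{-\Delta/\tau}+\tau^{p-2s-1}e^{b/\tau}+\tau^2\big).$$

Our main result follows from these.

**Theorem 1.** *Consider any network, demand law, and starting point. Use either estimator in the fluid model, or the revenue estimator in the discrete model.*

*(a) For every $a>0$ and $\ell_0\ge1$, almost surely, $g(y^{(k)})$ converges and there is a summit $S$, possibly random, with $\operatorname{dist}(y^{(k)},S)\to0$.*

*(b) For every $\delta>0$ there are $\ell_0$ and $a_0>0$, depending only on the network, $\alpha$, and $\delta$, with the following property. If $a\le a_0$, then with probability at least $1-\delta$,*
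$$|y^{(k+1)}-y^{(k)}|\le\delta\quad\text{and}\quad g(y^{(k')})\ge g(y^{(k)})-\delta\qquad\text{for all }k'\ge k\ge0.$$

*Proof.* **Admissibility.** Call the sum of the steps taken in a stage its duration. Condition on the start of stage $\ell$. The probability that it closes just before a given step $\rho_k$ is at most $\rho_k\tau_\ell^{p-1}$. Summing over the steps that begin before duration $\tau_\ell^{2-p}$ has elapsed gives
$$\mathrm P\big(\text{duration}<\tau_\ell^{2-p}\big)\le(\tau_\ell^{2-p}+a)\,\tau_\ell^{p-1}\le(1+a)\tau_\ell.\tag{3}$$

If $\rho_1+\dots+\rho_k\ge t\ge1$, comparison with an integral gives $\rho_{k+1}\le C't^{-\beta}$. Here $\beta=\alpha/(1-\alpha)$ if $\alpha<1$, and $\beta$ may be any fixed positive number if $\alpha=1$. The constant $C'$ depends only on $\alpha$, $\beta$, and $\max\{a,1\}$. The range of $\alpha$ lets us take $(p-2)\beta>2p+5$. Since $\log\tau_{\ell+1}/\log\tau_\ell\to1$, there is an $\ell_1$ such that
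$$C'\tau_\ell^{(p-2)\beta}\le\tau_{\ell+1}^{2p+5}\qquad(\ell\ge\ell_1).$$
By (3), for $\ell\ge\max\{\ell_0,\ell_1\}$, stage $\ell+1$ is admissible except with probability $(1+a)\tau_\ell$.

**Convergence of revenue.** Apply Lemmas 2 and 3 conditionally on the start of each admissible stage, with $s=d$, $b=2\tau_\ell$, and $\Delta=\Delta_\ell:=(d+1)\tau_\ell\log(1/\tau_\ell)$. The failure probabilities are at most $C\tau_\ell$, so they are summable. By the Borel–Cantelli lemma, almost surely, for all large $\ell$:

* stage $\ell$ is admissible;
* the inequality of Lemma 2 holds in stage $\ell$;
* $Y_\ell$ is not $(d,2\tau_\ell,\Delta_\ell)$-improvable.

Fix such a realization. The schedule satisfies
$$\sum_{j>\ell}\tau_j\log(1/\tau_j)=o(\tau_\ell).$$
Thus, for large $\ell$, all moves after $Y_\ell$ have length at most $\tau_\ell/L$, and
$$g(y^{(k')})\ge g(y^{(k)})-\tau_\ell\quad\text{whenever }k'\ge k\text{ and }y^{(k)}\text{ is }Y_\ell\text{ or a later iterate}.\tag{4}$$
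It follows that $g(y^{(k)})$ converges to some $v$, and that $v\ge g(Y_\ell)-\tau_\ell$ for large $\ell$.

**Identification of the limit.** The iterates are bounded and their moves tend to zero, so their set of limit points is connected. It lies in $\{g=v\}$, and hence in a single component $S$ of $\{y\in\Theta:g(y)\ge v\}$.

Suppose some $z\in S$ has $g(z)>v$. Fix a limit point $y^*$ and a large $\ell$, and build a polygonal path from $Y_\ell$ as follows. Follow the later iterates until one is within $\tau_\ell/L$ of $y^*$, and move to $y^*$. Continue to $z$ through finitely many points of $S$ spaced at most $\tau_\ell/L$ apart. Such points exist because $S$ is connected.

The path stays in the convex set $\Theta$. By (4), every vertex has revenue at least $g(Y_\ell)-\tau_\ell$. Every point of the path therefore has revenue at least $g(Y_\ell)-2\tau_\ell$. Also, $g(z)-g(Y_\ell)\to g(z)-v>0$, whereas $\Delta_\ell\to0$. So $Y_\ell$ is $(d,2\tau_\ell,\Delta_\ell)$-improvable for all large $\ell$, a contradiction. Hence $S$ is a summit, which proves (a).

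**Part (b).** Take $\ell_0\ge\ell_1$, with $\ell_1$ computed for $a\le1$, and let $a_0=\tau_{\ell_0}^{2p+5}$. The first stage is then admissible. By (3), Lemma 2, and a union bound, with probability at least $1-C\tau_{\ell_0}$ every stage is admissible and obeys Lemma 2. On this event all moves have length at most $C\tau_{\ell_0}^2$. The loss between any two iterates is at most
$$C\sum_{\ell\ge\ell_0}\tau_\ell\log(1/\tau_\ell)\le C\tau_{\ell_0}\log(1/\tau_{\ell_0}).$$
Choosing $\ell_0$ large completes the proof. □

The perturbed levels $F(y+\tau_\ell V)$ are within $\tau_\ell$ of the current iterate $y$. Part (b) therefore also protects the policies actually tried, up to an additional $O(\tau_{\ell_0})$.

**Corollary 1.** *The summit $S$ in Theorem 1 has the following properties.*

*(i) Every $y\in S$ at which $g$ is differentiable relative to $\Theta$ is a Kuhn-Tucker point. In particular, if $g$ is continuously differentiable on $\Theta$, the iterates converge almost surely to the Kuhn-Tucker set, whether or not it is connected.*

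*(ii) If every superlevel set has finitely many components, then $g$ is strictly smaller at all points of $\Theta\setminus S$ near $S$. This applies in the piecewise affine cases of Lemma 1.*

*(iii) If every superlevel set is connected, then $S$ is the set of global maximizers.*

*(iv) In the discrete model, $S$ contains every rounding $\lfloor y+\eta\mathbf 1\rfloor$ of each of its points $y$. No integer point of $S$ can be improved by a sequence of feasible moves $z\mapsto z\pm\mathbf 1_I$, $I\subseteq\{1,\dots,d\}$, that never lowers revenue.*

*Proof.* A path that starts at $y\in S$ and keeps $g\ge g(y)$ stays in $S$, so $g$ is constant on it. A feasible direction with positive derivative would contradict this, which proves (i). In (ii), the other components are finitely many compact sets disjoint from $S$. In (iii), $S$ is an entire superlevel set.

For (iv), $g$ is affine on each simplex of the triangulation described in Appendix A. By (ii), a point $y\in S$ is a local maximizer. So $g$ is constant on the simplex containing $y$ in its relative interior, and that simplex lies in $S$. Its vertices are the roundings of $y$. Finally, each move $z\mapsto z\pm\mathbf 1_I$ follows an edge of the triangulation, along which $g$ is affine. □

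A single stage gives a finite-time guarantee. Its exponent depends only on how many levels may change together.

**Theorem 2.** *In the setting of Theorem 1, let $1\le s\le d$ and $0<\tau\le1/2$. Run one stage at temperature $\tau$, with $p=2s+2$ and constant step $\tau^{2p+5}$. It uses $\tau^{-(6s+10)}$ sample paths on average. With probability at least $1-C\tau$, its last point is not*
$$\big(s,\ \tau,\ (s+1)\tau\log(1/\tau)\big)\text{-improvable},$$
*and no iterate has revenue more than $C\tau\log(1/\tau)$ below that of an earlier one.*

*Proof.* The number of iterations is geometric with mean $\tau^{1-p}/\tau^{2p+5}=\tau^{-(6s+10)}$. The stage is admissible, so Lemmas 2 and 3 apply. □

For example, $s=\bar c$ covers all paths that adjust the levels of any one leg, with an exponent independent of the number of legs.

## 4. Examples and Limits of the Guarantee

**Example 1 (A stationary point can be the worst policy).** Take one leg with capacity 3 and two classes with fares $r_1>r_2$. A single customer wants a quantity $q$ uniform on $[0,1]$. She prefers the low fare but will buy up. For any perturbation $0\le\zeta\le1$,
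$$R(y,\omega)=r_1q-(r_1-r_2)\min\{q,(3-\zeta-y)^+\}.$$
For $y<1$, every sample path gradient is zero, so the original algorithm never moves. Its starting point is a Kuhn-Tucker point and even a local maximizer, yet it minimizes revenue globally. It earns the fraction $r_2/r_1$ of the optimum. Since $g$ is nondecreasing, Corollary 1(iii) shows that the perturbed algorithm converges to the optimal set from every start.

**Example 2 (Perturbing capacity does not remove all kinks).** Take two legs with capacity 2, $\bar c=2$, and $\zeta_{1,i}\le1$. A single customer wants a quantity uniform on $[4,5]$. She first lists a class 3 product on leg 1, then a class 3 product on leg 2, and then a product using class 2 on both legs. Where $y_{12},y_{22}<1$, her purchases are
$$2-\zeta_{1,1}-y_{12},\qquad 2-\zeta_{1,2}-y_{22},\qquad \min\{y_{12}-y_{11},\ y_{22}-y_{21}\}.$$
If the last fare is positive, $g$ has a kink in the interior of $\Theta$. Continuous differentiability, Condition 4 of the earlier theorem, is therefore a real restriction even in the perturbed problem.

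The next result shows that summits are the right target for any method with the protection in Theorem 1(b).

**Proposition 1.** *Let $S$ be a summit at level $v$, and let $O$ be an open set containing $S$. There is a $\delta>0$ such that every sequence in $\Theta$ that starts in $S$, has moves of length at most $\delta$, and satisfies $g\ge v-\delta$ remains in $O$.*

*Proof.* Otherwise there are such sequences for $\delta\downarrow0$, each stopped on first leaving $O$. A subsequence of these finite sets converges in Hausdorff distance. The limit is compact and connected, lies in $\{g\ge v\}$, and meets both $S$ and the complement of $O$. This contradicts the fact that $S$ is a component. □

Thus no method with that protection can promise to avoid a neighborhood of any summit. In particular, it cannot promise global optimality.

The exponent in Theorem 2 also has the right order in $s$. We show this by realizing the classical hidden-peak argument (Nemirovsky and Yudin 1983) in a network.

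**Proposition 2.** *For each $s\ge1$ there is a fluid network with $s+1$ legs and $\bar c=1$ that has the following property for every $0<\varepsilon\le1/10$. Suppose a randomized method observes only $R$ and its gradient, at no more than $\tfrac12(6\varepsilon)^{-s}-1$ adaptively chosen points. Then for some deterministic demand path, its output is $(s,0,\varepsilon)$-improvable with probability at least $1/2$.*

*Proof.* Give legs $0,\dots,s$ capacity 1. The products are:

* $H_i$, using class 1 on leg $i$, for $0\le i\le s$;
* $W$, using class 2 on each of legs $1,\dots,s$;
* $B_i$, using class 2 on leg $i$ and class 1 on leg 0, for $1\le i\le s$;
* $P$, using class 1 on leg 0.

Product $P$ has fare 1, and the others have fare 0. Choose $z_1,\dots,z_s$ among the positive multiples of $3\varepsilon$ that are at most $1-2\varepsilon$. Customers arrive in four groups.

1. They buy $z_i$ units of $H_i$ for each $i\ge1$, and $1-\varepsilon$ units of $H_0$. Class 2 on leg $i$ then has availability $t_i=(1-z_i-y_{i1})^+$.
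2. One customer wants $\varepsilon$ units and has list $(W,H_0)$. She buys $u=\min\{\varepsilon,t_1,\dots,t_s\}$ of $W$, and leaves exactly $u$ units on leg 0.
3. For each $i\ge1$, one customer asks for one unit of $B_i$.
4. One customer asks for one unit of $P$.

The revenue is
$$R=\Big(u-\sum_{i=1}^s(t_i-u)\Big)^+.$$
It equals $\varepsilon$ when all $t_i=\varepsilon$. It vanishes outside the box where $0\le1-z_i-y_{i1}\le2\varepsilon$ for all $i\ge1$. The choices of $z$ give at least $(6\varepsilon)^{-s}$ disjoint boxes.

Choose $z$ uniformly, and consider the method's run when all its observations are zero. Its queries and output miss the chosen box with probability at least $1/2$. On that event this is also its actual run, and its output has zero revenue. A segment changing only $y_{11},\dots,y_{s1}$ then reaches revenue $\varepsilon$ without any loss. Some fixed $z$ does at least as badly as the average. □

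## 5. Conclusions

Two vanishing perturbations strengthen the guarantee for simulation-based virtual nesting from stationarity in probability to almost sure convergence to a summit. The result holds for every demand law, and the revenue estimator extends it to all-or-nothing purchases observed only through realized revenue. Beyond the shape of $\Theta$, the proof uses only the Lipschitz bound on $g$ and the estimator properties (2). Two questions remain: the best exponent between $s$ and $6s+10$, and how to tune the perturbations on networks of practical size.

## Appendix A. Properties of the Revenue Function

*Proof of Lemma 1.* Fix $\omega$ in the fluid model. By (1), $R(\cdot,\omega)$ is continuous. Moreover, $\Theta$ is a finite union of full-dimensional polytopes on each of which every minimum and positive part is attained by a fixed argument. Work on one such polytope.

Each purchase is identically zero, or equals the customer's unmet demand, or else equals some $X_i-y_{ic}$. Call a purchase of the last kind a *cut*. After it, $X_i\le y_{ic}$ forever, so the pair $(i,c)$ produces no further cut. There are at most $m(\bar c+1)$ cuts.

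A customer's nonzero purchases consist of cuts followed by at most one purchase that completes her demand. The gradient of that last purchase is minus the sum of the gradients of her cuts. Hence the gradient of each remaining capacity is a combination of earlier cut gradients with coefficients in $\{-1,0,1\}$. The same holds for the total sales of each product.

Let $N_h$ be the sum of the $\ell_1$-norms of the first $h$ cut gradients. The next cut has gradient norm at most $N_h+1$, so $N_{h+1}\le2N_h+1$ and $N_h\le2^h-1$. Each cut enters revenue with a coefficient equal to a fare or a difference of two fares. Therefore
$$|\nabla R|\le r_{\max}2^{m(\bar c+1)},$$
regardless of the number of customers. This gives the Lipschitz bounds for $R$ and $g$.

Suppose the data are integers and $\zeta=0$. On each polytope, the total sales of a product form an affine function with integer coefficients. Its gradient is bounded as above. Its constant term is bounded because sales lie in $[0,\max_i x_i]$. So $R(\cdot,\omega)$ is a continuous selection from a finite family of affine functions that does not depend on $\omega$. It is therefore affine on each cell cut out by the hyperplanes where two distinct members of the family agree. The same is true of $g$.

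In the discrete model, the roundings of $y$ and $y'$ differ with probability at most $\|y-y'\|_1$. Thus $g$ is Lipschitz with constant $\sqrt d\,r_{\max}\sum_i x_i$. The hyperplanes on which a coordinate, or a difference of two coordinates, is an integer triangulate $\Theta$. The law of $\lfloor y+\eta\mathbf 1\rfloor$ puts the barycentric weights of $y$ on the vertices of its simplex. Hence $g$ is affine on every simplex. □

## Appendix B. Comparing a Stage with a Diffusion

Fix an admissible stage. We may assume that $\tau$ is below a small constant depending on the network. Otherwise the probability bounds in Lemmas 2 and 3 hold after enlarging $C$.

**Rescaling.** Number the steps of the stage from zero, and set
$$Z_k=y^{(k)}/\tau,\qquad h_k=\rho_k/\tau\le\tau^{2p+4},\qquad\theta=\tau^{-p},\qquad U(z)=g_\tau(\tau z)/\tau.$$
Then $|\nabla U|\le L$, the derivatives of $U$ of orders two and three are bounded by $C$, and $U$ has oscillation at most $C/\tau$. The iteration becomes
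$$Z_{k+1}=\Pi_{\Theta/\tau}(Z_k+D_k),\qquad D_k=h_kG_k+\sqrt{2h_k}\,\xi_k.$$
By (2), conditionally on the past,
$$|D_k|\le C\sqrt{h_k},\qquad \mathrm E[D_k]=h_k\nabla U(Z_k),\qquad \mathrm E[D_kD_k^{\mathsf T}]=2h_kI+O(h_k^{3/2}).\tag{5}$$
The first bound proves the assertion about move lengths in Lemma 2.

Continue this chain forever. The stage ends at an independent index $K$ with $\mathrm P(K=k\mid K\ge k)=h_k/(h_k+\theta)$. Consequently,
$$h_k\,\mathrm P(K>k)=\theta\,\mathrm P(K=k),\qquad\sum_kh_k\,\mathrm P(K>k)=\theta.\tag{6}$$

**Symmetry.** Let $\Gamma$ be the group generated by sign changes of coordinates, permutations within a leg, and translations of a coordinate of leg $i$ by $2x_i/\tau$. The function $U$ is $\Gamma$-invariant. The reflection in each facet of $\Theta/\tau$ belongs to $\Gamma$.

The translations in $\Gamma$ define a flat torus $\mathbb T$ of volume at most $C\tau^{-d}$. On it, let $\pi$ be the probability density proportional to $e^U$, and define
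$$\mathcal Lu=\sum_{i=1}^d\partial_i^2u+\nabla U\cdot\nabla u.$$
Integration by parts gives $\int w\,(\mathcal Lu)\,\pi=-\int(\nabla w\cdot\nabla u)\,\pi$.

**Elliptic facts.** We use the following standard results (Gilbarg and Trudinger 2001, Chapters 3 and 6). If $c>0$ and $f$ are smooth on $\mathbb T$, then $cu-\mathcal Lu=f$ has a unique solution. It is smooth, and the weak and strong maximum principles apply. Suppose that $\sup|u|$ and the $C^2$ norms of $c$, $f$, and $\nabla U$ are bounded by constants. Then the interior Schauder estimates on unit balls bound the $C^3$ norm of $u$ by a constant, independently of the size of $\mathbb T$. By uniqueness, $u$ is $\Gamma$-invariant whenever $c$ and $f$ are.

**Cutoffs.** For a $\Gamma$-invariant set $\mathcal A$, let $\mathcal A^r$ be its open $r$-neighborhood. Let $\varphi_{\mathcal A}$ be the convolution of $\kappa$ with the indicator of $\mathcal A^2$. This function is invariant and takes values in $[0,1]$. It equals 1 on $\mathcal A^1$, vanishes outside $\mathcal A^3$, and has $C^2$ norm at most $C$.

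**Lemma 4.** *If $u$ is $\Gamma$-invariant with $C^3$ norm at most $C$, then*
$$\mathrm E[u(Z_{k+1})-u(Z_k)\mid Z_0,\dots,Z_k]=h_k\mathcal Lu(Z_k)+e_k,\qquad\sum_k\mathrm P(K>k)\,\mathrm E|e_k|\le C\tau^2.$$

*Proof.* Put $\nu_k=Z_k+D_k-Z_{k+1}$. Then $|\nu_k|\le|D_k|$, and $\nu_k$ lies in the normal cone of $\Theta/\tau$ at $Z_{k+1}$. Reflection invariance makes $\nabla u(Z_{k+1})$ orthogonal to the normal of every facet containing $Z_{k+1}$. Hence
$$|u(Z_k+D_k)-u(Z_{k+1})|\le C|\nu_k|^2.$$
Taylor's formula and (5) now give
$$\mathrm E|e_k|\le Ch_k^{3/2}+C\sqrt{h_k}\,\mathrm E|\nu_k|.\tag{7}$$

Fix a ball of radius $r$ in $\Theta$, and let $z^\circ$ be its rescaled center. The normal cone inequality gives $\nu_k\cdot(Z_{k+1}-z^\circ)\ge(r/\tau)|\nu_k|$. Since $\Theta/\tau$ has diameter at most $C/\tau$, (5) yields
$$\mathrm E|Z_{k+1}-z^\circ|^2+\frac{2r}{\tau}\mathrm E|\nu_k|\le\mathrm E|Z_k+D_k-z^\circ|^2\le\mathrm E|Z_k-z^\circ|^2+\frac{Ch_k}{\tau}.$$
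Multiply by $\mathrm P(K>k)$ and sum. The squared distances telescope to at most $C/\tau^2$, so (6) gives
$$\sum_k\mathrm P(K>k)\,\mathrm E|\nu_k|\le C(\tau^{-1}+\theta)\le C\theta.$$
By (6) and (7), the total error is at most $C\theta\sup_k\sqrt{h_k}\le C\tau^2$. □

## Appendix C. Revenue Losses Within a Stage

*Proof of Lemma 2.* Fix a level $\lambda$, and put
$$H=(p+3d+2)\log(1/\tau),\qquad\mathcal A=\{U\le\lambda-H\},\qquad\varphi=\varphi_{\mathcal A}.$$
Let $u$ solve
$$(\theta^{-1}+\varphi)u-\mathcal Lu=\varphi.\tag{8}$$
The maximum principle gives $0\le u\le1$, so Lemma 4 applies. Also, $\mathcal Lu=u/\theta-\varphi(1-u)\le u/\theta$.

We first show that $u\ge c_0:=1/(2+2d+2L)$ on $\mathcal A$. For $z\in\mathcal A$, we have $\varphi=1$ on the unit ball around $z$. On that ball, $w(z')=c_0(1-|z'-z|^2)$ satisfies $(\theta^{-1}+1)w-\mathcal Lw\le1$, and it vanishes on the boundary. Comparison gives $u(z)\ge w(z)=c_0$.

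Next we show that $u\le C\tau^2$ on $\{U\ge\lambda\}$. Integrating (8) against $e^U$ gives
$$\int_{\mathbb T}ue^U\le\theta\int_{\mathbb T}\varphi e^U\le C\tau^{-p-d}e^{\lambda-H}=C\tau^{2d+2}e^\lambda.$$
If $U(z)\ge\lambda$, the gradient bound on $u$ gives $u\ge u(z)/2$ on a ball of radius $u(z)/C\le1$ around $z$. The left side is then at least $u(z)^{d+1}e^\lambda/C$, which proves the claim.

Let $M_k=\mathrm P(K\ge k)\,u(Z_k)$, with $M_\infty=0$. We have $\mathrm P(K>k)(1+h_k/\theta)=\mathrm P(K\ge k)$. Lemma 4 and $\mathcal Lu\le u/\theta$ therefore imply
$$\mathrm E[M_{k+1}\mid Z_0,\dots,Z_k]\le M_k+\mathrm P(K>k)|e_k|.$$
Let $\sigma$ be the first index with $U(Z_k)\ge\lambda$, and let $\sigma'$ be the first later index with $Z_k\in\mathcal A$. Either may be infinite. The process $M$ is bounded and tends to zero, and its errors have an integrable sum. Optional stopping and the independence of $K$ give
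$$c_0\,\mathrm P(\sigma'\le K)\le\mathrm E[M_{\sigma'}]\le\mathrm E[M_\sigma]+C\tau^2\le C\tau^2.$$

Take a union bound over the at most $C/\tau$ integers $\lambda$ in $[\min U-1,\max U]$. If $U(Z_{k'})\le U(Z_k)-H-1$ for some $k\le k'\le K$, then $\sigma'\le K$ for $\lambda=\lfloor U(Z_k)\rfloor$. Such a drop therefore has probability at most $C\tau$. Finally, $|\tau U(y/\tau)-g(y)|\le L\tau$ converts this into the stated bound for $g$. □

## Appendix D. Improving Paths at the End of a Stage

*Proof of Lemma 3.* Let $\mathcal A$ be the $\Gamma$-orbit of the set of points $y/\tau$ with $y$ an $(s,b,\Delta)$-improvable point. Put $\varphi=\varphi_{\mathcal A}$. It suffices to bound $\mathrm E[\varphi(Z_K)]$. This also bounds the outer probability, so no measurability question arises.

**Reduction to an equation.** Let $u-\theta\mathcal Lu=\varphi$. Again $0\le u\le1$, so Lemma 4 applies. Together with (6), it gives
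$$\mathrm E[u(Z_K)]-u(Z_0)=\theta\,\mathrm E[\mathcal Lu(Z_K)]+O(\tau^2).$$
Hence $\mathrm E[\varphi(Z_K)]=u(Z_0)+O(\tau^2)$.

Let $f_0\pi$ be the density on $\mathbb T$ of $Z_0+\tau^2V$, where $V$ has density $\kappa$. This density is at most $C\tau^{-2d}$. The bounds on the volume of $\mathbb T$ and the oscillation of $U$ then give $\log\max f_0\le C/\tau$.

Let $f-\theta\mathcal Lf=f_0$. Then $0<f\le\max f_0$ by the maximum principles, and $\int f\pi=1$. The gradient bound on $u$ and the symmetry of $\mathcal L$ give
$$\mathrm E[\varphi(Z_K)]\le\int uf_0\pi+C\tau^2=\int\varphi f\pi+C\tau^2.\tag{9}$$

**An entropy estimate.** Put $\psi=\sqrt f$. Multiply the equation for $f$ by $\pi\log f$ and integrate. Since $\int(f\log f)\,\pi\ge0$ by Jensen's inequality,
$$4\theta\int|\nabla\psi|^2\pi=\int(f_0-f)(\log f)\,\pi\le\log\max f_0\le C/\tau.$$
Thus
$$\int\psi^2\pi=1,\qquad\int|\nabla\psi|^2\pi\le C\tau^{p-1}.\tag{10}$$

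**A path estimate.** Let $\mathcal W$ be the set of integer vectors with at most $s$ nonzero entries, each of absolute value at most $1+\max_i x_i/\tau$. Its size $J$ is at most $C\tau^{-s}$.

Fix $z\in\mathcal A^3$. Some point of $\mathcal A$ within distance 3 of $z$ is the start of an image under $\Gamma$ of a rescaled improving path. That image also changes at most $s$ coordinates. Translate it to start at $z$, sample it finely, and round its displacements to integer vectors. After deleting loops, we obtain distinct vectors $0=w_0,w_1,\dots,w_N$ in $\mathcal W$ whose consecutive differences lie in $\{-1,0,1\}^d$.

The polygon with vertices $z+w_i$ stays within distance $C$ of the untranslated path. Since $U$ is Lipschitz and within $L$ of $g(\tau\,\cdot)/\tau$,
$$\pi(z)\le Ce^{b/\tau}\pi(z')\quad\text{for all $z'$ on the polygon},\qquad\pi(z)\le Ce^{-\Delta/\tau}\pi(z+w_N).$$
Integrate $\nabla\psi$ along the polygon and apply the Cauchy–Schwarz inequality, using $N\le J$. Then enlarge the sums to include every possible vertex and edge. The result is
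$$(\psi^2\pi)(z)\le Ce^{-\Delta/\tau}\sum_{w\in\mathcal W}(\psi^2\pi)(z+w)+CJe^{b/\tau}\sum_{w\in\mathcal W}\ \sum_{e\in\{-1,0,1\}^d}\int_0^1(|\nabla\psi|^2\pi)(z+w+te)\,dt.$$
The right side no longer depends on the chosen path. Integrate over $z\in\mathcal A^3$ in $\mathbb T$. Translation invariance of Lebesgue measure and (10) give
$$\int\varphi f\pi\le\int_{\mathcal A^3}\psi^2\pi\le CJe^{-\Delta/\tau}+CJ^2e^{b/\tau}\tau^{p-1}.$$
Substituting $J\le C\tau^{-s}$ and using (9) proves the lemma. □
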